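# Entropy Contraction of the Gibbs Sampler for Logistic Regression: a Threshold at $n=d^{3/2}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** For smooth, strongly log-concave targets, every step of the random-scan Gibbs sampler removes a fixed fraction of the relative entropy. Logistic regression posteriors with flat or Student-$t$ priors are strongly log-concave only locally. For sample size $n$ and dimension $d$ with $n\gtrsim d\ln d$, Chak and Zanella prove fast mixing by applying the contraction to a convexified surrogate. We ask whether the contraction holds for the posterior itself. Under Gaussian design, the answer changes at an explicit sample size $n_c\asymp d^{3/2}$. Below $n_c$ the contraction rate is exactly zero, although the spectral gap has the optimal order $1/d$. At $n=\lambda n_c$ with $\lambda>1$ the rate is $d^{-1-1/(2(\lambda-1))+o(1)}$, and it reaches order $1/d$ at $n\asymp d^{3/2}\ln d$. The same threshold decides whether the rate stays positive uniformly over Gaussian priors of large variance.

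## 1 Introduction

In Bayesian regression with $n$ observations, the posterior $\Pi(d\theta)\propto e^{-U(\theta)}d\theta$ on $\mathbb R^d$ is often sampled one coordinate at a time. Let $P$ be the kernel of the random-scan Gibbs sampler. Its *entropy contraction rate* is the largest $\rho\in[0,1]$ such that
$$\mathrm{KL}(\mu P|\Pi)\le(1-\rho)\,\mathrm{KL}(\mu|\Pi)\qquad\text{for all probability measures }\mu. \tag{1.1}$$
Ascolani, Lavenant and Zanella [2] proved that $\rho\ge1/(\kappa d)$ when $U$ is smooth and strongly convex with condition number $\kappa$. This single inequality controls the sampler at every accuracy and from every initial law of finite entropy.

For logistic regression, $\kappa$ has order $n\tau^2$ under the prior $N(0,\tau^2I_d)$. Under flat and Student-$t$ priors there is no strong convexity at all. Chak and Zanella [5] showed that this need not slow the sampler. Under Gaussian design and
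$$n\ge C(d\ln d+\ln(\epsilon^{-1})), \tag{1.2}$$
they obtain total variation error $\epsilon$ in $\tilde O(d)$ steps from a feasible start, that is, a Gaussian centred at the mode. Their proof adds a quadratic to $U$ outside a ball, applies (1.1) to this surrogate, and couples the two chains while they remain in the ball.

It is natural to ask whether the surrogate is only a device of proof. Does $\Pi$ itself satisfy (1.1), with the local condition number in place of the global one?

### 1.1 Summary of contributions

The answer depends on a scale lying between (1.2) and the condition $n\gg d^2$ for the Laplace approximation [10]. We identify an explicit $n_c\asymp d^{3/2}$, equal to $d^{3/2}$ for isotropic covariates and zero signal. For flat and Student-$t$ priors and $n\ge Cd\ln d$, we prove that with high probability
$$\rho=\begin{cases}0&\text{if }n/n_c\to\lambda<1,\\ d^{-1-\frac1{2(\lambda-1)}+o(1)}&\text{if }n/n_c\to\lambda>1,\\ \Theta(1/d)&\text{if }n\ge Cd^{3/2}\ln d.\end{cases} \tag{1.3}$$
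The logarithm in the last case is necessary. The spectral gap is $\Theta(1/d)$ in all three cases. For Gaussian priors, the lower bounds in (1.3) hold uniformly in the prior variance, whereas below $n_c$ the rate is $1/\kappa$ up to powers of $d$. So the global condition number can be removed from the theorem of [2] above $n_c$, and cannot be removed below it.

The exponent $3/2$ has a simple origin. Far from the mode, $U$ is close to a piecewise linear function with one kink per observation. Its gradient has norm of order $n$, which can be spread out so that each partial derivative has order $n/\sqrt d$. A point can also lie on almost $d$ kinks, and then any coordinate move leaves all of them, at a cost of order $d$ per unit length. If $n/\sqrt d$ is small compared with $d$, no coordinate move lowers the potential. We call such a point a *jam*. Above $n_c$, blocking needs more than $d$ kinks, which can only meet approximately. How closely they can meet determines the exponent in (1.3).

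The laws that violate (1.1) sit far in the tails, so there is no conflict with [5]. We do not determine the mixing time from such initializations below $n_c$.

### 1.2 Further connections to literature

Our positive results take the form of approximate tensorization of entropy [4]. The theorem of [2], which we use as an input, has been extended to non-uniform scans in [13], still under strong convexity. Conductance bounds under isoperimetric assumptions are given in [8]. These results do not decide whether $\rho>0$ in our setting. Our passage from local to global curvature combines the perturbation argument of Holley and Stroock [9], Gaussian localization as in [6], and an analogue of the Lyapunov method for diffusions [3].

It is classical that coordinate descent can stall on nonsmooth convex functions [15]; see [12] for least absolute deviations. We know of no earlier sample size threshold for this under random design. Related first and second moment calculations for square row submatrices of a Gaussian matrix appear in [14]. We need rectangular submatrices, together with control of the nearly null direction and of the gradient there. Our construction uses a planted model, as in [1], and Frieze's idea [7] of strengthening a weak second moment bound by concentration.

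### 1.3 Organization of the paper

Section 2 states the main results. Section 3 derives entropy contraction from a coordinate descent inequality for a general target. Section 4 verifies that inequality above $n_c$, and Section 5 constructs jams. Appendix A assembles the proofs for Section 2.

**Notation.** We write $|\cdot|$ for the Euclidean and operator norms, $|\cdot|_1$ and $|\cdot|_\infty$ for the $\ell^1$ and $\ell^\infty$ norms, and $|\theta|_\Sigma^2=\theta^\top\Sigma\theta$. We set $\mathbb S=\{\theta:|\theta|_\Sigma=1\}$ and $B_r=\{\theta:|\theta|\le r\}$. The coordinate vectors are $e_j$, and $\beta=(2\pi)^{-1/2}$. Limits are taken as $d\to\infty$ with $n=n(d)$, and w.h.p. means with probability tending to one. Constants $c,C>0$ may change from line to line. They depend only on $K$ in Section 3, and only on $C_*$ elsewhere.

## 2 Overview for logistic regression

Let $A(z)=\ln(1+e^z)$. The data $(Y_i,X_i)\in\{0,1\}\times\mathbb R^d$, $i\le n$, are i.i.d. with $\mathbb P(Y_i=1|X_i)=A'(X_i\cdot\theta^*)$. The matrix with rows $X_i$ is $X$. Fix a constant $C_*\ge1$.

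**Assumption 1** (Gaussian design). $X_i\sim N(0,\Sigma)$, where $\Sigma$ has unit diagonal and eigenvalues in $[C_*^{-1},C_*]$. Moreover $|\theta^*|\le C_*$.

The unit diagonal is a normalization, since rescaling coordinates does not change the Gibbs sampler.

**Assumption 2** (Priors). The prior density is proportional to $\exp(-V(\theta)-|\theta|^2/(2\tau^2))$, with $\tau\in[d^{-1/2},\infty]$ and $V\in C^2(\mathbb R^d)$. Here $V\ge V(0)=0$, $|D^2V|\le C_*d$ and
$$\sum_{j=1}^d|V(\theta-t\theta_je_j)-V(\theta)|\le C_*dt\qquad\forall\theta\in\mathbb R^d,\ t\in[0,1/2]. \tag{2.1}$$

Letting $t\to0$ gives $|\theta\cdot\nabla V(\theta)|\le C_*d$, so $V(\theta)\le C_*d(1+\ln_+|\theta|)$. The following priors from [5] are covered, for fixed $\nu>0$.

- Flat and isotropic Gaussian priors have $V=0$.
- The independent Student-$t$ prior has $V=\frac{\nu+1}2\sum_j\ln(1+Q_j\theta_j^2/\nu)$ with $0<Q_j\le d$. Each term in (2.1) is at most $2(\nu+1)t$.
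- The multivariate Student-$t$ prior has $V=\frac{\nu+d}2\ln(1+\theta^\top Q\theta/\nu)$, with the eigenvalues of $Q$ bounded above and below. Each move in (2.1) keeps $\theta^\top Q\theta$ within a constant factor, and the absolute changes sum to $O(t\,\theta^\top Q\theta)$.

The posterior is $\Pi\propto e^{-U}$, where
$$U(\theta)=U_0(\theta)+V(\theta)+\frac{|\theta|^2}{2\tau^2},\qquad U_0(\theta)=\sum_{i=1}^n\big(A(X_i\cdot\theta)-Y_iX_i\cdot\theta\big).$$
Let $P_j$ resample $\theta_j$ from its conditional law under $\Pi$, so that $P=d^{-1}\sum_jP_j$. We write $\mathrm{Gap}$ for the spectral gap of $P$ on $L^2(\Pi)$.

### 2.1 Critical sample size

Define
$$m=\beta^{-1}\,\mathbb E[(Y_1-\tfrac12)X_1],\qquad n_c=d\,\max_{\theta\ne0}\frac{|\theta|_1}{|\theta|_\Sigma-m\cdot\theta}. \tag{2.2}$$

**Proposition 2.1.** *Under Assumption 1, $|m|_{\Sigma^{-1}}\le1-c$ and $cd^{3/2}\le n_c\le Cd^{3/2}$. The number $q=d/n_c$ is the largest for which the cube $m+[-q,q]^d$ lies in $\{x:|x|_{\Sigma^{-1}}\le1\}$. If $\Sigma=I_d$, then*
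$$n_c=d\,\frac{|m|_1+\sqrt{|m|_1^2+d(1-|m|^2)}}{1-|m|^2},$$
*which equals $d^{3/2}$ when $\theta^*=0$.*

### 2.2 Main results

Throughout, $n\ge C_0d\ln d$. The constants $C_0$ and $C_1$ are large and depend only on $C_*$.

**Theorem 2.2.** *Let Assumptions 1 and 2 hold with $\tau=\infty$.*

*(i) W.h.p., $c/d\le\mathrm{Gap}\le1/d$.*

*(ii) If $\limsup n/n_c<1$, then w.h.p. $\rho=0$. In fact, w.h.p.*
$$\sup_{\mu:\ 0<\mathrm{KL}(\mu|\Pi)<\infty}\frac{\mathrm{KL}(\mu P^k|\Pi)}{\mathrm{KL}(\mu|\Pi)}=1\qquad\text{for every }k\ge1. \tag{2.3}$$

*(iii) If $n/n_c\to\lambda\in(1,\infty]$, then in probability*
$$\frac{\ln\rho}{\ln d}\to-1-\frac1{2(\lambda-1)}.$$

*(iv) If $n\ge C_1d^{3/2}\ln d$, then w.h.p. $c/d\le\rho\le1/d$. If $n=o(d^{3/2}\ln d)$, then $d\rho\to0$ in probability.*

For the prior $N(0,\tau^2I_d)$, the global condition number is $\kappa=1+\tau^2|X|^2/4$ [5, Proposition 2.1].

**Theorem 2.3.** *Let Assumptions 1 and 2 hold.*

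*(i) The lower bounds on $\mathrm{Gap}$ and $\rho$ in Theorem 2.2 hold simultaneously for all $\tau\in[d^{-1/2},\infty]$.*

*(ii) Suppose $V=0$ and $\limsup n/n_c<1$. There is $C'$, depending only on this limit and $C_*$, such that w.h.p.*
$$\frac1{\kappa d}\le\rho\le\frac{C'\sqrt d}{\kappa}\qquad\text{for all }\tau\in[d^{-1/2},\infty).$$

*Remark 2.1.* For $n\ge C_1d^{3/2}\ln d$, neither the feasible start nor the restriction on $\epsilon$ in (1.2) is needed. For any $\theta_0\in\mathbb R^d$, the law $N(\theta_0,n^{-1}I_d)$ has relative entropy at most $Cn(1+|\theta_0|^2)$, by (4.4) and (5.2) below. By Pinsker's inequality, $Cd\ln(n(1+|\theta_0|)/\epsilon)$ steps from this law give total variation error at most $\epsilon$, for every $\epsilon\in(0,1)$.

## 3 Entropy contraction under coordinate descent

In this section $\Pi\propto e^{-U}$ is a general probability measure with $U$ bounded below. We set $W=U-\inf U$ and
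$$g_j(\theta)=U(\theta)-\inf_{s\in\mathbb R}U(\theta+se_j).$$
Thus $g_j$ is the decrease achieved by exact minimization along coordinate $j$.

**Condition 3.1** (Local curvature and linear growth). $U\in C^2(\mathbb R^d)$, and there are $n\ge2$ and $1\le R\le K$ such that

(a) $|D^2U|\le Kn$ on $\mathbb R^d$ and $D^2U\succeq(n/K)I_d$ on $B_{2R}$;

(b) $\min(W(\theta),\theta\cdot\nabla U(\theta))\ge n|\theta|/K$ on $\mathcal O:=\mathbb R^d\setminus B_R$.

Smoothness gives $g_j\ge(\partial_jU)^2/(2Kn)$, and hence
$$\textstyle\sum_jg_j\ge n/(2K^3)\qquad\text{on }\mathcal O. \tag{3.1}$$

Let $\Phi(f,h)=f\ln(f/h)-f+h\ge0$. For a finite measure $\nu$ and a function $f\ge0$, define
$$\mathrm{Ent}_\nu(f)=\inf_{a>0}\int\Phi(f,a)\,d\nu,\qquad I_\nu(f)=\sum_{j=1}^d\inf_{h}\int\Phi(f,h)\,d\nu,$$
where the $j$th infimum is over functions $h\ge0$ that do not depend on $\theta_j$. The optimal choices are the mean and the conditional means of $f$. Both functionals are increasing in $\nu$. If $\mu=f\Pi$ is a probability measure, then
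$$\mathrm{Ent}_\Pi(f)=\mathrm{KL}(\mu|\Pi),\qquad I_\Pi(f)=\textstyle\sum_j\big(\mathrm{KL}(\mu|\Pi)-\mathrm{KL}(\mu P_j|\Pi)\big).$$

**Lemma 3.1** ([2]; see also [13, Theorem 2]). *Let $\nu=e^{-\bar U}d\theta$, where $\bar U\in C^1$ is strongly convex and has a Lipschitz gradient, with condition number at most $\bar\kappa$. Then $\mathrm{Ent}_\nu(f)\le\bar\kappa I_\nu(f)$ whenever the left-hand side is finite.*

**Theorem 3.2.** *Assume Condition 3.1. There is $C=C(K)$ such that the following hold.*

*(i) If $n\ge Cd\ln n$, then $\mathrm{Gap}\ge1/(Cd)$.*

*(ii) Let $t\in(0,1]$ and $n\ge Cd\ln(n/t)$, and suppose*
$$\textstyle\sum_jg_j\ge tW\qquad\text{on }\mathcal O. \tag{3.2}$$
*Then $\mathrm{Ent}_\Pi(f)\le(C/t)I_\Pi(f)$ for all $f$ of finite entropy, and $\rho\ge t/(Cd)$.*

*Proof.* Let $\mathcal Z=\int e^{-W}$. By (b) and $n\ge Cd$,
$$\int_{\mathcal O}e^{-W}\le e^{-n/(2K)}\int e^{-n|\theta|/(2K)}d\theta\le e^{-n/(2K)}.$$
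Together with smoothness at the minimizer and $n\ge Cd\ln n$, this gives
$$(Kn)^{-d/2}\le\mathcal Z\le(3K)^d,\qquad\Pi(\mathcal O)\le1/2. \tag{3.3}$$
We first prove (ii). Normalize $\int f\,d\Pi=1$, and write $E=\mathrm{Ent}_\Pi(f)$ and $I=I_\Pi(f)$.

*Step 1: reduction to $\mathcal O$.* Let $Q=2Kn(|\theta|-R)_+^2$, a convexification like the one in [5]. Then $U+Q$ has condition number at most $5K^2$, and $\mathbf 1_{B_R}\Pi\le e^{-Q}\Pi\le\Pi$. Lemma 3.1 and monotonicity give
$$\mathrm{Ent}_{\mathbf 1_{B_R}\Pi}(f)\le5K^2I. \tag{3.4}$$
Let $1+y$ and $1+x$ be the means of $f$ on $B_R$ and on $\mathcal O$. Then $y=-\vartheta x\in[-1,1]$, where $\vartheta=\Pi(\mathcal O)/\Pi(B_R)\le1$. Therefore
$$\Phi(1+y,1)\le y^2\le\vartheta\min(x^2,|x|)\le3\vartheta\,\Phi(1+x,1).$$
By Jensen's inequality on $\mathcal O$,
$$E=\mathrm{Ent}_{\mathbf 1_{B_R}\Pi}(f)+\Pi(B_R)\Phi(1+y,1)+\int_{\mathcal O}\Phi(f,1)\,d\Pi\le5K^2I+4\int_{\mathcal O}\Phi(f,1)\,d\Pi. \tag{3.5}$$
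Split $\mathcal O$ into $\mathcal O_1=\mathcal O\cap\{\ln f\ge6W\}$ and $\mathcal O_2=\mathcal O\setminus\mathcal O_1$. Note that $W\ge n/K\ge1$ on $\mathcal O$.

*Step 2: the set $\mathcal O_1$.* Let $\varphi$ be the density of $N(0,(2Kn)^{-1}I_d)$. Put $\nu_z(d\theta)=\varphi(\theta-z)\Pi(d\theta)$, and let $\bar f(z)$ be the mean of $f$ under $\nu_z$ after normalization. Each $\nu_z$ has condition number at most 3, and $\int\nu_z\,dz=\Pi$. Applying Lemma 3.1 and choosing $h=P_jf$ in $I_{\nu_z}$ yields
$$\iint\Phi(f(\theta),\bar f(z))\,\varphi(\theta-z)\,dz\,\Pi(d\theta)\le3I. \tag{3.6}$$
By (a), $\varphi*W\le W+d/4$. Jensen's inequality then gives $\nu_z(\mathbb R^d)\ge\mathcal Z^{-1}e^{-W(z)-d/4}$. Since $\int f\,d\nu_z\le\varphi(0)$, we get $\ln\bar f\le W+Cd\ln n$. If $n/(d\ln n)$ is large enough, it follows that $\varphi*\ln\bar f\le2W$ on $\mathcal O$.

Now use $\Phi(f,h)\ge f(\ln f-\ln h-1)$. For $\theta\in\mathcal O_1$, the inner integral in (3.6) is at least
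$$f(\ln f-2W-1)\ge\tfrac12f\ln f\ge\tfrac12\Phi(f,1).$$
Hence
$$\int_{\mathcal O_1}\Phi(f,1)\,d\Pi\le6I. \tag{3.7}$$

*Step 3: the set $\mathcal O_2$.* Put $M=2+\ln_+f$. We use the elementary bounds $(\sqrt f-\sqrt h)^2\le\Phi(f,h)$ and $\Phi(f,1)\le M(\sqrt f-1)^2$. We also claim that for all $f,h,a\ge0$,
$$\min(a,M)(\sqrt f-1)^2\le14\,\Phi(f,h)+14\,e^a(\sqrt h-1)^2. \tag{3.8}$$
There are three cases.

- If $f\le100$, then $M\le7$ and the triangle inequality suffices.
- If $f>100$ and $h\le4$, then $\Phi(f,h)\ge f(\ln f-\ln4-1)\ge fM/4$.
- If $f>100$ and $h>4$, use Young's inequality $af\le\Phi(f,h)+he^a$ and $h\le4(\sqrt h-1)^2$.

Let $\Lambda(\theta)=2\ln(n^3|\theta|^2/t)$ and $\mathcal E_j=\mathcal O\cap\{g_j\ge\Lambda\}$. By (3.1), (3.2), (b) and the condition on $n$,
$$d\Lambda(\theta)\le6d\ln(n/t)+4dt|\theta|\le\tfrac12\textstyle\sum_jg_j(\theta)\qquad\text{on }\mathcal O.$$
On $\mathcal O_2$ we have $M\le8W$, so
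$$\sum_j\mathbf 1_{\mathcal E_j}\min(g_j/2,M)\ge\min\Big(\tfrac14\sum_jg_j,\ M\Big)\ge\frac{tM}{32}. \tag{3.9}$$
On a line parallel to $e_j$, the conditional density is proportional to $e^{-g_j}$. By (a), the normalizing constant is at least $(Kn)^{-1/2}$. Consequently
$$P_j\big(e^{g_j/2}\mathbf 1_{\mathcal E_j}\big)\le\sqrt{Kn}\;tn^{-3}\int_{\mathbb R}\min(1,s^{-2})\,ds=4\sqrt K\,tn^{-5/2}.$$
Apply (3.8) with $h=P_jf$ and $a=g_j/2$, integrate over $\mathcal E_j$, and sum over $j$. The function $P_jf$ does not depend on $\theta_j$, and $\int(\sqrt{P_jf}-1)^2d\Pi\le E$ by convexity. With (3.9) we obtain
$$\frac t{32}\int_{\mathcal O_2}\Phi(f,1)\,d\Pi\le14I+56\sqrt K\,dtn^{-5/2}E. \tag{3.10}$$

Substituting (3.7) and (3.10) into (3.5) gives $E\le CI/t+E/2$. This proves the first assertion of (ii). The second follows from $\mathrm{KL}(\mu P|\Pi)\le E-I/d$, which holds by convexity.

*Proof of (i).* Let $f$ be bounded and $D=\sum_j\|f-P_jf\|^2$, with norms in $L^2(\Pi)$. Apply (3.4) to $1+\epsilon f$ and let $\epsilon\to0$. This gives $a\in\mathbb R$ with $\int_{B_R}(f-a)^2d\Pi\le5K^2D$.

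By (b), the sets $\mathcal E_j'=\{|\partial_jU|\ge n/(K\sqrt d)\}$ cover $\mathcal O$. By (a), $e^{-U(\theta-se_j)}\ge e^{-U(\theta)+s\partial_jU(\theta)-Kns^2/2}$. Integrating over $\theta_j$ shows that $P_je^{s\partial_jU}\le e^{Kns^2/2}$ for all $s\in\mathbb R$. Hence $P_j\mathbf 1_{\mathcal E_j'}\le2e^{-n/(2K^3d)}\le1/(4d)$, and
$$\int_{\mathcal O}(f-a)^2d\Pi\le2D+2\sum_j\int_{\mathcal E'_j}(P_jf-a)^2d\Pi\le2D+\tfrac12\|f-a\|^2.$$
So $\mathrm{Var}_\Pi(f)\le(10K^2+4)D$. The Dirichlet form of $P$ is $D/d$, which proves (i). ∎

## 4 Properties of logistic regression

We return to the setting of Section 2. Define
$$b=\sum_i(Y_i-\tfrac12)X_i,\qquad F(\theta)=\tfrac12\sum_i|X_i\cdot\theta|-b\cdot\theta=\sum_i\big((1-2Y_i)X_i\cdot\theta\big)_+ .$$
The function $F$ is positively homogeneous, and
$$0\le F\le U_0\le F+n,\qquad\mathbb EF(\theta)=\beta n(|\theta|_\Sigma-m\cdot\theta). \tag{4.1}$$

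### 4.1 Curvature and growth

Let $\bar X$ be the matrix with entries $|X_{ij}|-2\beta$. The following standard bounds hold w.h.p.:
$$\begin{gathered}|X|+|\bar X|\le C\sqrt n,\qquad\max_{i,j}|X_{ij}|\le3\sqrt{\ln n},\qquad|b-\beta nm|_\infty\le C\sqrt{n\ln n},\\ \sup_{\theta\in\mathbb S}\Big|\sum_i|X_i\cdot\theta|-2\beta n\Big|\le C\sqrt{nd}.\end{gathered} \tag{4.2}$$
The first is the norm bound for matrices with independent centred sub-Gaussian rows [16, Theorem 5.39 and Remark 5.40]. The rows of $\bar X$ are sub-Gaussian by Gaussian concentration. The next two are union bounds. The last follows from symmetrization, the contraction principle and Gaussian concentration.

We also use [5, Proposition 6.2 and Remark 6.1]. For each fixed $r$ and $n\ge Cd$, with probability at least $1-2e^{-cn}$,
$$D^2U_0\succeq\tfrac16n\lambda_{\min}(\Sigma)\,A''\big(2r\lambda_{\max}(\Sigma)^{1/2}\big)I_d\qquad\text{on }B_r. \tag{4.3}$$

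**Lemma 4.1.** *There is an event $\mathcal G$, holding w.h.p., on which (4.2) holds and the following are true for all $\tau$. Condition 3.1 holds with $K$ depending only on $C_*$, the function $F$ is $Cn$-Lipschitz, and*
$$|F(\theta)-\mathbb EF(\theta)|\le C\sqrt{nd\ln n}\,|\theta|,\qquad F(\theta)\ge cn|\theta|,\qquad W(\theta)\le U(\theta)\le Cn(1+|\theta|)+\frac{|\theta|^2}{2\tau^2}. \tag{4.4}$$

*Proof.* The Lipschitz bound and the first inequality follow from (4.2). The second then follows from Proposition 2.1 when $C_0$ is large. The third follows from (4.1) and the growth of $V$.

Convexity of $U_0$ gives $\theta\cdot\nabla U_0(\theta)\ge U_0(\theta)-U_0(0)\ge F(\theta)-n$. So $\theta\cdot\nabla U(\theta)$ and $W(\theta)$ are both at least $F(\theta)-n-C_*d$, which gives (b) for a constant $R$. Part (a) follows from $A''\le1/4$, (4.3) with $r=2R$, Assumption 2 and $n/d\to\infty$. ∎

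### 4.2 Coordinate descent above the threshold

We verify (3.2) by shrinking one coordinate at a time towards zero. The cost of crossing kinks is measured, for $\theta\in\mathbb S$ and $a\in\mathbb R$, by
$$H_t(\theta,a)=\sum_{i,j}|\theta_jX_{ij}|\ \mathbf 1\{a\text{ lies strictly between }X_i\cdot\theta\text{ and }X_i\cdot\theta-t\theta_jX_{ij}\}.$$

**Lemma 4.2.** *Let $t\in(0,1/2]$ and $\eta\in(0,1)$. Suppose that $\mathcal G$ holds and*
$$H_t(\theta,a)\le(1-\eta)F(\theta)\qquad\forall\theta\in\mathbb S,\ a\in\mathbb R. \tag{4.5}$$
*Then $\sum_jg_j\ge c_\eta tW$ on $\mathcal O$ for all $\tau$, where $c_\eta\in(0,1]$ depends only on $\eta$ and $C_*$.*

*Proof.* If $\zeta$ has the standard logistic law, then $A(z)-z/2=\frac12\mathbb E|z-\zeta|$. For $z\ne\zeta$,
$$\tfrac12|z-s-\zeta|\le\tfrac12|z-\zeta|-\tfrac s2\,\mathrm{sign}(z-\zeta)+|s|\,\mathbf 1\{\zeta\text{ lies strictly between }z\text{ and }z-s\}.$$
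Take $z=rX_i\cdot\theta$ and $s=tr\theta_jX_{ij}$, with $r>0$ and $\theta\in\mathbb S$. Averaging over $\zeta$ and summing over $i,j$ gives
$$\sum_j\big(U_0(r\theta)-U_0(r\theta-tr\theta_je_j)\big)\ge tr\theta\cdot\nabla U_0(r\theta)-tr\,\mathbb E_\zeta H_t(\theta,\zeta/r)\ge t(\eta rF(\theta)-n).$$
Adding the prior and using (2.1),
$$\sum_jg_j(r\theta)\ge t\Big(\eta rF(\theta)-n-C_*d+\frac{|r\theta|^2}{2\tau^2}\Big).$$
By (4.4), this is at least $c\eta tW(r\theta)$ for $r\ge C/\eta$. For smaller $r$ we have $W(r\theta)\le Cn/\eta^2$, and (3.1) suffices. ∎

We bound $H_t$ with two lemmata. The first treats each coordinate separately and loses a logarithm. The second gives the sharp constant.

**Lemma 4.3.** *W.h.p., for all $\theta\in\mathbb S$, $a\in\mathbb R$, $j\le d$ and $w\in[0,1/4]$,*
$$\sum_i|X_{ij}|\,\mathbf 1\{|X_i\cdot\theta-a|\le w|X_{ij}|\}\le C(nw+d\ln n).$$

*Proof.* Fix $\theta,a,j$ and $w\le1/2$, and let $Z=X_1\cdot\theta$. Then $|X_{1j}|\le|Z|+|Z'|$ for a standard Gaussian $Z'$ independent of $Z$. Given $Z'$, let
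$$J=\{z:|z-a|\le w(|z|+|Z'|)+1/n\},$$
and let $z_0\in J$ have least modulus. For $z\in J$, the triangle inequality gives $|z-z_0|\le4w(|z_0|+|Z'|)+4/n$. Also $e^{|z|-z^2/2}\le C/(1+|z_0|)$ on $J$. Integrating over $Z$ and then $Z'$,
$$\mathbb E\big[e^{|X_{1j}|}\mathbf 1\{|Z-a|\le w|X_{1j}|+1/n\}\big]\le C(w+1/n).$$
By a Chernoff bound, the sum in the statement, with $w|X_{ij}|$ enlarged by $1/n$, exceeds $C(nw+1)+x$ with probability at most $e^{-x}$.

On $\mathcal G$ we have $\max_i|X_i|\le n$, so only $|a|\le Cn$ matters. Take nets of mesh $n^{-3}$ for $\theta$, $a$ and $w$, rounding $w$ upwards. The added $1/n$ covers the rounding of $\theta$ and $a$. There are at most $n^{Cd}$ net points, so a union bound with $x=Cd\ln n$ concludes. ∎

**Lemma 4.4.** *Let $n=d^{3/2+o(1)}$. Fix $\lambda'>1$ and $\gamma>1/(2(\lambda'-1))$, and set $w=d^{-1/2-\gamma}\ln^3d$. W.h.p., for all $\theta\in\mathbb S$ and $a\in\mathbb R$, fewer than $\lambda'd$ rows satisfy $|X_i\cdot\theta-a|\le w$.*

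*Proof.* After a linear change of variables we may assume $\Sigma=I_d$. Let $N=\lceil\lambda'd\rceil$. Let $\mathcal L$ be the set of $(\theta',a')$, with $1/2\le|\theta'|\le2$ and $|a'|\le n$, for which at least $N$ rows satisfy $|X_i\cdot\theta'-a'|\le3w$. A given row does so with probability at most $5w$, so
$$\mathbb E\,\mathrm{vol}(\mathcal L)\le2n\,2^d\,\mathrm{vol}(B_1)\,(5enw/N)^N.$$
W.h.p. $\max_i|X_i|\le2\sqrt d$. Suppose that this holds and that the assertion fails at $(\theta,a)$. Let $\theta'$ be uniform in the ball of radius $w/\ln d$ around $\theta$. Then $\max_i|X_i\cdot(\theta'-\theta)|\le w$ with probability at least $1-2ne^{-c\ln^2d}\ge1/2$. Taking $|a'-a|\le w$ shows that
$$\mathrm{vol}(\mathcal L)\ge w\,(w/\ln d)^d\,\mathrm{vol}(B_1).$$
By Markov's inequality, this has probability at most $\exp\big(d\ln d\,[\frac12+\gamma-\lambda'\gamma+o(1)]\big)$, which tends to zero. ∎

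**Proposition 4.5.** *(i) If $n\ge C_1d^{3/2}\ln d$, then w.h.p. (4.5) holds with $\eta=1/2$ and a constant $t>0$.*

*(ii) Let $n=d^{3/2+o(1)}$, $n/n_c\to\lambda\in(1,\infty]$ and $\gamma>1/(2(\lambda-1))$. Then there is $\eta>0$ such that w.h.p. (4.5) holds with $t=d^{-\gamma}$.*

*Proof.* For small $t$, Lemma 4.3 bounds the contribution of coordinate $j$ to $H_t(\theta,a)$ by
$$C(nt\theta_j^2+|\theta_j|\,d\ln n). \tag{4.6}$$
Summing gives $H_t\le C(nt+d^{3/2}\ln n)$. Since $F\ge cn$ on $\mathbb S$, this proves (i).

For (ii), choose $\lambda'\in(1,\lambda)$ with $\gamma>1/(2(\lambda'-1))$. The coordinates with $|\theta_j|>d^{-1/2}\ln^2d$ satisfy $\sum|\theta_j|\le C\sqrt d/\ln^2d$. By (4.6), they contribute $o(n)$.

For the other coordinates, $t|\theta_jX_{ij}|\le w$ with $w$ as in Lemma 4.4. So only rows in $S=\{i:|X_i\cdot\theta-a|\le w\}$ contribute, and $|S|\le\lambda'd$. Let $s_i=\mathrm{sign}(X_i\cdot\theta-a)$. A crossing requires $s_i\theta_jX_{ij}>0$. Using the bounds on $|X|$ and $|\bar X|$, the contribution is therefore at most
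$$\sum_{i\in S}\sum_j(s_i\theta_jX_{ij})_+=\tfrac12\sum_{i\in S}\Big(\sum_j|\theta_j||X_{ij}|+s_iX_i\cdot\theta\Big)\le\beta|S|\,|\theta|_1+C\sqrt{n|S|}.$$
By (2.2) and (4.1), $\beta d|\theta|_1\le(n_c/n)\mathbb EF(\theta)$. With (4.4), this gives $H_t(\theta,a)\le(\lambda'/\lambda+o(1))F(\theta)$, uniformly in $\theta$ and $a$. ∎

## 5 Jamming

For $\Gamma\ge1$ and $\Delta\ge0$, we call $\theta\in\mathbb S$ a *$(\Gamma,\Delta)$-jam* if
$$F(\theta+se_j)\ge F(\theta)+\Gamma|s|-\Delta\qquad\forall s\in\mathbb R,\ j\le d. \tag{5.1}$$

### 5.1 Entropy near a jam

**Lemma 5.1.** *Suppose that $\mathcal G$ holds and that a $(\Gamma,\Delta)$-jam exists.*

*(i) If $\tau=\infty$, then $\rho\le C\Delta/n$.*

*(ii) If $\Delta=0$, $V=0$ and $\tau<\infty$, then $\rho\le C/(\Gamma\tau^2)$.*

*(iii) If $\Delta=0$ and $\tau=\infty$, then (2.3) holds.*

*Proof.* Let $\theta$ be the jam. Let $\mu_r$ be the law of $y=r\theta+x$, where $x\sim N(0,n^{-1}I_d)$. By (3.3) and $0\le\inf U\le n$, whatever the centre of this Gaussian,
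$$|\mathrm{KL}(\mu_r|\Pi)-\mathbb EU(y)|\le Cn. \tag{5.2}$$
Moreover $\mathbb EU(y)\ge rF(\theta)$ by Jensen's inequality.

Suppose $r|\theta|\le\Gamma\tau^2/2$. In a move from $y$ to $y+se_j$, the Gaussian part of the prior changes by at least $-\Gamma|s|/2-dx_j^2/2$. By (4.1), (5.1), homogeneity and the Lipschitz bound on $F$,
$$U(y+se_j)-U(y)\ge\tfrac12\Gamma|s|-r\Delta-Cn(1+|x|^2)-V(y).$$
The chain rule for relative entropy then gives
$$\mathrm{KL}(\mu_r|\Pi)-\mathrm{KL}(\mu_rP_j|\Pi)\le\ln n+\mathbb E\ln\int e^{U(y)-U(y+se_j)}ds\le r\Delta+Cn+\mathbb EV(y).$$
Since $\mu_rP\ge d^{-1}\mu_rP_j$, we have $\mathrm{KL}(\mu_rP|\Pi)\ge d^{-1}\sum_j\mathrm{KL}(\mu_rP_j|\Pi)-\ln d$. Combining these bounds with (1.1) and $\rho\le1$,
$$\rho\,rF(\theta)\le r\Delta+Cn+\mathbb EV(y).$$
Recall that $F(\theta)\ge cn$. For (i), let $r\to\infty$ and use the logarithmic growth of $V$. For (ii), take $r=\Gamma\tau^2/(2|\theta|)$.

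For (iii), fix the data and let $(y_k)$ be the chain started from $\mu_r$. Let $\delta\in(0,1)$ and $|y-r\theta|\le\delta r$. For large $r$, the difference $U(y+se_j)-U(y)$ is at least $\Gamma|s|-Cn\delta r$ for all $s$, and at most $Cn\delta r$ for $|s|\le1$. So a step from $y$ has length at most $3Cn\delta r$ with probability tending to one as $r\to\infty$, uniformly over such $y$.

Since $\delta$ is arbitrary, induction on $k$ gives $y_k/r\to\theta$ in probability. By Fatou's lemma, $\liminf_{r\to\infty}\mathbb EU(y_k)/r\ge F(\theta)$. For $\epsilon\in(0,1)$, the Donsker–Varadhan inequality gives
$$\mathrm{KL}(\mu_rP^k|\Pi)\ge(1-\epsilon)\,\mathbb EU(y_k)-\ln\int e^{(1-\epsilon)U}d\Pi,$$
and the integral is finite by (4.4). On the other hand, (5.2) gives $\mathrm{KL}(\mu_r|\Pi)/r\to F(\theta)$. Letting $r\to\infty$ and then $\epsilon\to0$ proves (2.3). ∎

### 5.2 Existence of jams

**Proposition 5.2.** *Let $n\le d^{3/2}\ln d$, fix $\eta\in(0,1)$, and set*
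$$N=\big\lceil(1+\eta)dn/n_c+d^{4/5}\big\rceil,\qquad\alpha=\frac{2N\ln d}n .$$
*Let $t\in(0,1]$ satisfy*
$$(t\alpha)^{d-4}(60/t)^N\le1. \tag{5.3}$$
*Then a $(c\eta N,\,2tN^2/n)$-jam exists with probability $1-o(1)$, uniformly in such $t$.*

The proof looks for a direction that has small partial derivatives and nearly annihilates $N$ rows. A second moment bound finds one with a probability that may be small. Jams survive the replacement of a few rows, so concentration raises this probability to $1-o(1)$.

*Proof.* Since $N\asymp nd^{-1/2}+d^{4/5}$ and $d\le n\le d^{3/2}\ln d$, for large $d$ we have
$$\alpha\le d^{-1/6},\qquad\sqrt n\le CNd^{-3/20},\qquad N\le C\sqrt{nd}\;d^{-1/5},\qquad N\alpha=o(d). \tag{5.4}$$
Set $\epsilon=1/\ln d$, $\omega=t\alpha$ and $w=\epsilon\omega=2tN/n$.

*Step 1: candidate directions.* Let $q=d/n_c\asymp d^{-1/2}$. By Proposition 2.1, there is $s\in\{\pm1\}^d$ with $|m+qs|_{\Sigma^{-1}}=1$. The same proposition gives $\sigma_j:=(1-m_j^2)^{1/2}\ge c$. The vector $v$ with entries $v_j=qs_j\sigma_j$ satisfies $|v-qs|\le Cq$. Hence, for large $d$,
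$$|m|_{\Sigma^{-1}}\le(1-\epsilon^2)^{1/2}\le|m+v|_{\Sigma^{-1}}.$$
By continuity along the segment from $m$ to $m+v$, there is $u\in\mathbb R^d$ with
$$|u|_\Sigma^2=1-\epsilon^2,\qquad|(\Sigma u-m)_j|\le q\sigma_j\quad\forall j. \tag{5.5}$$
Let $\xi$ be uniform, for the inner product given by $\Sigma$, on the sphere $\{\xi\in\mathbb S:\xi^\top\Sigma u=0\}$. Our candidates are $\theta=u+\epsilon\xi\in\mathbb S$.

Put $a_i=X_i\cdot u$ and $T=\{i:|a_i|\le\epsilon\}$. W.h.p. $|T|\ge n\epsilon/2$, and then $N/|T|\le\alpha$. Given $\xi$, the variables $X_i\cdot\xi$ are standard Gaussians independent of $(a_i)$. For $i\in T$, the condition $|X_i\cdot\theta|\le w$ says that $X_i\cdot\xi$ lies in an interval $J_i\subset[-2,2]$ of length $2\omega$. Its Gaussian measure is $p_i\ge\omega/10$.

Let $S$ be a uniform $N$-element subset of $T$, and define the function of $X$
$$\Xi=\mathbb E_{\xi,S}\prod_{i\in S}\frac{\mathbf 1\{X_i\cdot\xi\in J_i\}}{p_i},$$
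with $\Xi=0$ if $|T|<n\epsilon/2$. Call $(\xi,S)$ *good* if $\max_{i,j}|X_{ij}|\le\ln n$ and
$$\Big|\sum_{i\notin S}X_{ij}\,\mathrm{sign}(X_i\cdot\theta)-2\beta nm_j\Big|\le\sum_{i\in S}|X_{ij}|-c_1\eta N\qquad\forall j, \tag{5.6}$$
where $c_1>0$ is a small constant. Let $\Xi'\le\Xi$ be the same average restricted to good pairs.

*Step 2: $\mathbb E\Xi'\to1$.* Consider the following planted model. Draw a design $X'$ from the true law, with its $(a_i)$ and $T$, and then draw $\xi$ and $S$. Keep $X_i=X_i'$ for $i\notin S$. For $i\in S$, set
$$X_i=X_i'+(z_i-X_i'\cdot\xi)\Sigma\xi,$$
where the $z_i$ are independent standard Gaussians conditioned on $J_i$. Given $(a_i)$, $\xi$ and $S$, the product defining $\Xi$ is the density of this planted law. So $\mathbb E\Xi'$ is the planted probability that $|T|\ge n\epsilon/2$ and $(\xi,S)$ is good.

The following estimates hold w.h.p., uniformly in $j$ and $t$, by sub-Gaussian tails and union bounds. First, $|\Sigma\xi|_\infty\le C\sqrt{\ln d/d}$. So (5.5) gives $|(\Sigma\theta-m)_j|\le q\sigma_j+o(q)$. The design $X'$ is independent of $\theta$, and $X'_{ij}\,\mathrm{sign}(X_i'\cdot\theta)$ has mean $2\beta(\Sigma\theta)_j$ given $\theta$. Using $nq\le N/(1+\eta)$ and $\sqrt{n\ln n}=o(N)$, we get
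$$\Big|\sum_{i=1}^nX'_{ij}\,\mathrm{sign}(X'_i\cdot\theta)-2\beta nm_j\Big|\le\frac{2\beta\sigma_jN}{1+\eta}+o(N). \tag{5.7}$$
Next, write $X_i'=a_i\Sigma u/|u|_\Sigma^2+(X_i'\cdot\xi)\Sigma\xi+G_i$. Given $\xi$, $S$ and all the pairs $(a_i,X_i'\cdot\xi)$, the $G_i$ are independent centred Gaussian vectors with
$$\mathrm{Var}(G_{ij})=1-(\Sigma u)_j^2/|u|_\Sigma^2-(\Sigma\xi)_j^2=\sigma_j^2+o(1).$$
For $i\in S$ we have $|a_i|\le\epsilon$, $|z_i|\le2$ and $|X_i'\cdot\xi|\le C\sqrt{\ln n}$. Hence both $X_{ij}$ and $X'_{ij}$ equal $G_{ij}+o(1)$, and
$$\sum_{i\in S}X'_{ij}\,\mathrm{sign}(X'_i\cdot\theta)=o(N),\qquad\sum_{i\in S}|X_{ij}|=2\beta\sigma_jN+o(N).$$
With (5.7) and $\sigma_j\ge c$, this proves (5.6). The bound on $\max|X_{ij}|$ follows from (4.2) for $X'$, since $X_{ij}-X'_{ij}=o(1)$.

*Step 3: the second moment.* Take two independent pairs $(\xi,S)$ and $(\xi',S')$. The overlap $x=\xi^\top\Sigma\xi'$ has density at most $\sqrt d\,(1-x^2)^{(d-4)/2}$.

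The bivariate Gaussian density with correlation $x$, divided by the product of its marginals, is at most $e^{4|x|}(1-x^2)^{-1/2}$ on $[-2,2]^2$. Given $(a_i)$, a row in $S\cap S'$ therefore contributes to $\mathbb E\Xi^2$ a factor at most
$$r(x)=\min\big(e^{4|x|}(1-x^2)^{-1/2},\ 10/\omega\big).$$
Every other row contributes a factor 1. For $r\ge1$,
$$\mathbb E\,r^{|S\cap S'|}=\sum_l(r-1)^l\,\mathbb E\binom{|S\cap S'|}l\le\sum_l(r-1)^l\binom Nl\alpha^l=(1+\alpha(r-1))^N.$$
Thus
$$\mathbb E\Xi^2\le2\sqrt d\,\sup_{|x|<1}\Psi(x),\qquad\Psi(x)=(1-x^2)^{(d-4)/2}\big(1+\alpha(r(x)-1)\big)^N.$$

For $|x|\le1/2$ we have $r(x)-1\le C|x|$, so
$$\Psi(x)\le\exp\big(-(d-4)x^2/2+CN\alpha|x|\big)\le\exp(CN^2\alpha^2/d).$$
For $|x|>1/2$, put $y=\max(\omega,\sqrt{1-x^2})\in[\omega,\sqrt3/2]$. Then $\Psi(x)\le y^{d-4}(1+e^4\alpha/y)^N$. The logarithm of this bound is convex in $\ln y$, so it is largest at an endpoint. At $y=\sqrt3/2$ the bound is at most 1, because $N\alpha=o(d)$. At $y=\omega$ it is at most 1 by (5.3).

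By the Cauchy–Schwarz inequality, the set of designs $\mathcal A=\{\Xi'>0\}$ satisfies
$$\mathbb P(\mathcal A)\ge(\mathbb E\Xi')^2/\mathbb E\Xi^2\ge\exp(-C\ln d-CN^2\alpha^2/d).$$

*Step 4: concentration.* Replace $\mathcal A$ by a compact subset with at least half its probability. Let $L$ be the least number of rows of $X$ that must be changed to reach $\mathcal A$. Changing one row changes $L$ by at most 1. By the bounded differences inequality [11], each of the events $\pm(L-\mathbb EL)\ge z$ has probability at most $e^{-2z^2/n}$. As $L=0$ on $\mathcal A$, we get $\mathbb EL\le(n\ln(1/\mathbb P(\mathcal A)))^{1/2}$. Hence, w.h.p. and by (5.4),
$$L\le C\sqrt n\big(\sqrt{\ln n}+N\alpha/\sqrt d\big)\le Nd^{-1/10}.$$

Take a nearest design in $\mathcal A$, and a good pair for it whose product in $\Xi$ is positive. Remove the changed rows from $S$. On $\mathcal G$, returning to $X$ alters each side of (5.6) by at most $2L\ln n=o(N)$. Replacing $\beta nm_j$ by $b_j$ also costs $o(N)$. So the actual data satisfy $|X_i\cdot\theta|\le w$ for $i\in S$, and
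$$\Big|\sum_{i\notin S}X_{ij}\,\mathrm{sign}(X_i\cdot\theta)-2b_j\Big|\le\sum_{i\in S}|X_{ij}|-\tfrac12c_1\eta N\qquad\forall j.$$
Use convexity for the rows outside $S$ and the triangle inequality for those in $S$. For all $s\in\mathbb R$ and all $j$,
$$2F(\theta+se_j)-2F(\theta)\ge s\Big(\sum_{i\notin S}X_{ij}\,\mathrm{sign}(X_i\cdot\theta)-2b_j\Big)+\sum_{i\in S}\big(|s||X_{ij}|-2w\big)\ge\tfrac12c_1\eta N|s|-2Nw.$$
This is (5.1) with $\Gamma=c_1\eta N/4$ and $\Delta=Nw=2tN^2/n$. ∎

## Appendix A. Proofs for Section 2

*Proof of Proposition 2.1.* Given $X_1$, each label has probability at least $(1+e^{|X_1\cdot\theta^*|})^{-1}$. With probability at least $1/2$, both $|X_1\cdot\theta|\ge|\theta|_\Sigma/2$ and $|X_1\cdot\theta^*|\le2|\theta^*|_\Sigma$ hold. Hence $\mathbb EF(\theta)\ge cn|\theta|_\Sigma$ for all $\theta$, and (4.1) gives $|m|_{\Sigma^{-1}}\le1-c$. The denominator in (2.2) is therefore comparable to $|\theta|$, so $n_c\asymp d^{3/2}$.

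By (2.2), $q$ is the largest number with $m\cdot\theta+q|\theta|_1\le|\theta|_\Sigma$ for all $\theta$. The two sides are the support functions of the cube and of the ellipsoid. For $\Sigma=I_d$, this gives $\sum_j(|m_j|+q)^2=1$, and solving for $q$ yields the formula. ∎

*Proof of Theorems 2.2 and 2.3.* We work on $\mathcal G$.

*The bounds $\mathrm{Gap},\rho\le1/d$.* If $f$ depends only on $\theta_1$, then $Pf=(1-1/d)f+P_1f/d$. This gives $\mathrm{Gap}\le1/d$. For a probability measure $\mu=f\Pi$, it also gives $\mathrm{KL}(\mu P|\Pi)\ge(1-1/d)\mathrm{KL}(\mu|\Pi)-\ln2$. Such $\mu$ can have arbitrarily large finite entropy, so $\rho\le1/d$.

*Lower bounds.* Lemma 4.1 and Theorem 3.2(i) give $\mathrm{Gap}\ge c/d$. If $n\ge C_1d^{3/2}\ln d$, then Proposition 4.5(i), Lemma 4.2 and Theorem 3.2(ii) give $\rho\ge c/d$.

Now let $n/n_c\to\lambda\in(1,\infty]$. By passing to subsequences, we may assume $n\le C_1d^{3/2}\ln d$. Using Proposition 4.5(ii) in place of (i) gives, w.h.p., $\rho\ge d^{-1-\gamma-o(1)}$ for every $\gamma>1/(2(\lambda-1))$. None of the events or constants depends on $\tau$. This proves the lower bounds in Theorem 2.2, and Theorem 2.3(i).

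*Below the threshold.* Let $\limsup n/n_c<1$. Choose $\eta$ in Proposition 5.2 so that $N\le d-4$ for large $d$. Then (5.3) holds for every $t\in(0,1]$, since $60\alpha\le1$.

Put $\Gamma=c\eta N$. The sets of $(\Gamma,\Delta)$-jams are compact and decrease as $\Delta\downarrow0$. The probability that they are nonempty is $1-o(1)$, uniformly in $\Delta>0$. So w.h.p. their intersection is nonempty, and a $(\Gamma,0)$-jam exists.

Lemma 5.1(iii) now gives Theorem 2.2(ii). Since $\Gamma\ge c\eta n/\sqrt d$ and $\kappa\le Cn\tau^2$, Lemma 5.1(ii) gives the upper bound in Theorem 2.3(ii). The lower bound there follows from Lemma 3.1.

*Upper bounds above the threshold.* Let $\tau=\infty$ and $n_c/2\le n\le d^{3/2}\ln d$, so that $N/n\le Cd^{-1/2}$. By Proposition 5.2 and Lemma 5.1(i), for any $t$ satisfying (5.3), w.h.p.
$$\rho\le CtN^2/n^2\le Ct/d. \tag{A.1}$$

Suppose $n/n_c\to\lambda\in(1,\infty)$. Then $N/d\to(1+\eta)\lambda$ and $\alpha=d^{-1/2+o(1)}$. So $t=d^{-\gamma}$ satisfies (5.3) for large $d$ whenever
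$$0<\gamma<\frac1{2((1+\eta)\lambda-1)}.$$
Since $\eta$ is arbitrary, (A.1) completes Theorem 2.2(iii). For $\lambda=\infty$, the bound $\rho\le1/d$ suffices.

Finally, suppose $n=o(d^{3/2}\ln d)$. Along any subsequence with $n<n_c/2$, we already know that $\rho=0$ w.h.p. Otherwise, $N=o(d\ln d)$ and $\alpha\le d^{-1/6}$, so every fixed $t\in(0,1]$ satisfies (5.3) for large $d$. By (A.1), $d\rho\to0$ in probability. ∎
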